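# Towards understanding which classifier momentum selects

Claude

*Autonomous unpublished manuscript*

## Abstract

Jelassi and Li showed that heavy momentum keeps amplifying a feature after its gradient has vanished. Their data contain a single feature. We ask which classifier this amplification produces when several features compete. We study logistic regression in which the label-signed inputs are nonnegatively correlated and have arbitrary norms. As the momentum factor tends to one, gradient descent with momentum (GD+M) holds a fixed direction for exponentially many steps. This direction nearly maximizes the *geometric mean* of the margins, whereas the known long-time limit maximizes their minimum. For nonnegative data it is proportionally fair up to a factor $\sqrt{13/12}\approx1.041$, and this constant is optimal. The same bound holds for cubic convolutional networks with small initialization and weak noise. In contrast, on some nonnegative datasets, gradient descent (GD) is almost orthogonal to the fair direction under every learning-rate schedule and at every time. We deduce a separation in test error.

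## 1 Introduction

There are two accounts of momentum on separable data. Wang et al. (2022) prove that, for linear models, GD+M converges in direction to the maximum-margin classifier, as GD does. Jelassi and Li (2022) take the momentum factor $\gamma$ close to one and find that the two algorithms train very different networks. Their examples carry one feature at two intensities. Gradients stored while fitting the strong examples keep increasing the weight on this feature, until the weak examples are fitted too. They call this *historical feature amplification*.

With one feature, amplification only determines a length. With several, it also determines a direction. This leads to our question:

> *When examples differ in both their features and their margins, which classifier does historical feature amplification select?*

We answer it with the *Nash direction*, the unit vector that maximizes the geometric mean of the margins. The paper is organized as follows.

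– Section 2 introduces the setting and a ratio that measures how far a classifier is from the Nash direction.

– Section 3 states the results. For GD+M the ratio is at most a universal constant, which is sharp for nonnegative data. No learning-rate schedule gives GD such a guarantee.

– Sections 4 and 5 analyze GD and GD+M. The appendices treat sharpness, the convolutional network and the test error.

**Insights on the setting.** We assume that the label-signed inputs have nonnegative inner products, so that fitting one example never harms another. The signal patches of Jelassi and Li have this property, as do the orthogonally separable datasets of Phuong and Lampert (2021). The number of examples, the dimension and the norms are unrestricted.

**Why do GD and GD+M select different classifiers?** Our two main statements are the following.

**Theorem 1.1 (Informal, GD).** *There are nonnegative datasets on which every GD iterate is almost orthogonal to the Nash direction, however the learning rates are chosen.*

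**Theorem 1.2 (Informal, GD+M).** *On every nonnegative dataset, GD+M with $\gamma$ close to one stays within $16.2^\circ$ of the Nash direction for exponentially many steps. It attains at least 96% of the best geometric mean of the margins.*

The gradient of an example scales with its norm, so GD may respond to only a few examples at a time. GD+M instead turns loss into kinetic energy. Every example starts with loss $\log2$, so every example contributes the same energy, whatever its norm. The norms only affect when these contributions arrive. We prove that no order of arrival can move the final velocity far from the Nash direction.

### Related Work

**Implicit bias on separable data.** GD converges to the maximum-margin direction (Soudry et al., 2018). Wang et al. (2022) prove the same for GD+M, with fixed $\gamma$ and a suitably small learning rate. We let $\gamma\to1$ before $t\to\infty$ and obtain a different bias. Moroshko et al. (2020) study a similar exchange of limits between training time and initialization scale.

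**Generalization with momentum.** The closest work is Jelassi and Li (2022), from which we take the algorithm, the network and the idea of amplification. They analyze one high-dimensional distribution, whereas we fix a dataset and let $\gamma\to1$. Ghosh et al. (2023) describe momentum by a modified loss over finite horizons. Papazov et al. (2024) show that the continuous-time path depends on one parameter, which is $\eta/(1-\gamma)$ in our notation. For diagonal networks they prove benefits when it is small. We use the same continuous-time model and send this parameter to infinity.

**Momentum versus learning rates.** Leclerc and Madry (2020) report that larger learning rates can reproduce the benefits of momentum. Ma and Chen (2026) and Jeong and Hong (2026) limit the convergence rates of predetermined schedules. Our lower bound concerns the classifier and allows schedules that depend on the data.

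**Proportional fairness.** The objective comes from Nash (1950) and Kelly (1997). It underlies the analytic center machine (Trafalis and Malyscheff, 2002). Navon et al. (2022) compute the Nash direction explicitly to combine task gradients. Our ratio is the usual measure of approximate proportional fairness in online allocation (Banerjee et al., 2022). We know of no earlier link between this objective and momentum.

## 2 Setting and algorithms

**Data.** The examples $(X_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\in[N]$, have weights $p_i>0$ that sum to one. By default $p_i=1/N$. Write
$$y_iX_i=\theta_ix_i,\qquad \|x_i\|=1,\quad\theta_i>0,$$
and call $\theta_i$ the intensity of example $i$. The data are *acute* if $\langle x_i,x_j\rangle\ge0$ for all $i,j$, and *strictly acute* if these inequalities are strict. They are *nonnegative* if all the $x_i$ have nonnegative coordinates in some orthonormal basis.

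**Training objective.** Except in Theorem 3.4, the learner is linear, starts from $w^{(0)}=0$, and minimizes
$$L(w)=\sum_ip_i\log\big(1+e^{-\theta_i\langle w,x_i\rangle}\big).$$

**Algorithms.** GD is the update
$$w^{(t+1)}=w^{(t)}-\eta_t\nabla L(w^{(t)}),$$
where the $\eta_t\ge0$ are arbitrary. They may be unbounded and may depend on the data. GD+M has a fixed learning rate $\eta>0$, starts from $g^{(0)}=0$, and iterates
$$g^{(t+1)}=\gamma g^{(t)}+(1-\gamma)\nabla L(w^{(t)}),\qquad w^{(t+1)}=w^{(t)}-\eta g^{(t+1)}.$$

Set $\tau_t=(1-\gamma^t)\sqrt{\eta/(1-\gamma)}$. We say that a statement holds *in the coasting window* if there are $C,c>0$ and $\gamma_0<1$ such that it holds whenever
$$\gamma\in(\gamma_0,1),\qquad \frac{C}{\sqrt{1-\gamma}}\le t\le\exp\Big(\frac{c}{\sqrt{1-\gamma}}\Big).$$
These constants may depend on everything fixed beforehand.

**Fairness ratio.** For a vector $v$ with $\langle v,x_i\rangle>0$ for all $i$, put $\hat v=v/\|v\|$ and
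$$G(v)=\prod_i\langle\hat v,x_i\rangle^{p_i},\qquad z(v)=\sum_i\frac{p_ix_i}{\langle\hat v,x_i\rangle}.$$
The fairness ratio of $v$ is
$$\mathrm{PF}(v)=\|z(v)\|=\max_{\|u\|=1}\sum_ip_i\frac{\langle u,x_i\rangle}{\langle\hat v,x_i\rangle}.$$
It is the largest average factor by which another unit vector can multiply the margins. It does not involve the intensities. Since $\langle z(v),\hat v\rangle=1$,
$$\mathrm{PF}(v)^2=1+\|z(v)-\hat v\|^2.\tag{1}$$

For separable data, the strictly concave function $\sum_ip_i\log\langle u,x_i\rangle-\|u\|^2/2$ has a unique maximizer $u^\star$, characterized by
$$u^\star=\sum_i\frac{p_ix_i}{\langle u^\star,x_i\rangle}.\tag{2}$$
Equation (2) gives $\|u^\star\|=1$, so $u^\star$ maximizes $G$. This is the Nash direction.

**Lemma 2.1.** *We have $G(v)\ge G(u^\star)/\mathrm{PF}(v)$. The angle $\varphi$ between $v$ and $u^\star$ is acute and satisfies $\tan^2\varphi\le\mathrm{PF}(v)^2-1$.*

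*Proof.* The AM–GM inequality gives $G(u^\star)/G(v)\le\langle z(v),u^\star\rangle\le\mathrm{PF}(v)$. By (2), $\cos\varphi=\sum_ip_i\langle\hat v,x_i\rangle/\langle u^\star,x_i\rangle>0$. Jensen's inequality and $z(v)-\hat v\perp\hat v$ then give
$$\frac1{\cos\varphi}\le\langle z(v),u^\star\rangle\le\cos\varphi+\|z(v)-\hat v\|\sin\varphi.$$
Rearrange and use (1). ∎

## 3 Main results

We begin with GD.

**Theorem 3.1.** *For each $N\ge10$ there is a nonnegative, strictly acute dataset of size $N$ on which every nonzero GD iterate, under every schedule, satisfies*
$$\mathrm{PF}(w^{(t)})\ge\frac{\sqrt N}{10},\qquad\cos\angle(w^{(t)},u^\star)\le\frac4{\sqrt N}.$$

Our main result is that this cannot happen to GD+M in the coasting window.

**Theorem 3.2.** *For every acute dataset there is a vector $v$, with $\|v\|^2=2\log2$ and $\langle v,x_i\rangle>0$ for all $i$, such that:*

1. *For all $\eta,\varepsilon>0$, GD+M satisfies $\|w^{(t)}/\tau_t-v\|\le\varepsilon$ in the coasting window.*
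2. *$\mathrm{PF}(v)^2\le9/8$. If the data are nonnegative, then $\mathrm{PF}(v)^2\le13/12$.*

Item 1 gives the size of the amplification. Once $\gamma^t$ is small, the weights have norm asymptotic to $\sqrt{2\eta\log2/(1-\gamma)}$, whatever the intensities. Item 2 and Lemma 2.1 control its direction:

| Data | $\mathrm{PF}(v)$ | Angle to $u^\star$ | $G(v)/G(u^\star)$ |
|---|---|---|---|
| Nonnegative | $\le1.041$ | $<16.2^\circ$ | $>0.96$ |
| Acute | $\le1.061$ | $<19.5^\circ$ | $>0.94$ |

The constant $13/12$ cannot be lowered, and acuteness cannot be dropped.

**Theorem 3.3.**

1. *The supremum of $\mathrm{PF}(v)^2$ over nonnegative datasets is $13/12$, even with uniform weights.*
2. *For each $\chi\in(0,1/\sqrt2)$, there are weighted two-point datasets with $\langle x_1,x_2\rangle=-\chi$ for which item 1 of Theorem 3.2 holds with $\mathrm{PF}(v)$ arbitrarily large.*

We next return to the network of Jelassi and Li,
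$$f_W(X)=\sum_{r=1}^m\sum_{j=1}^P\langle w_r,X[j]\rangle^3,$$
trained on the unregularized logistic loss. Example $i$ has one signal patch $y_i\theta_ix_i$. Its other patches are arbitrary vectors of norm at most $\sigma$. The initialization is $w_r^{(0)}=\sigma_0g_r$, with independent $g_r\sim\mathcal N(0,I_d)$.

**Theorem 3.4.** *Let the $x_i$ be strictly acute. For almost every $(g_1,\dots,g_m)$ there is a neuron $r^\star$ with the following property. Fix $\eta,\varepsilon>0$. If $\sigma_0$ is small enough, and then $\sigma$ is small enough, GD+M satisfies in the coasting window:*

1. *$\|w_r^{(t)}\|\le\varepsilon\tau_t$ for $r\ne r^\star$, and $\big|\|w_{r^\star}^{(t)}\|/\tau_t-\sqrt{2\log2}\big|\le\varepsilon$.*
2. *$\mathrm{PF}(w_{r^\star}^{(t)})^2\le9/8+\varepsilon$, with $13/12$ in place of $9/8$ for nonnegative data.*

Lastly, we give a consequence for the test error of the linear learner. Let $\|w^*\|=1$ and let the labels be uniform. The training inputs are $X_i=\lambda_iy_i(w^*+\xi_i)$, with fixed contrasts $\lambda_i>0$ and independent $\xi_i\sim\mathcal N(0,\sigma^2(I_d-w^*w^{*\top}))$. Test inputs have the same form, and their contrast does not affect the error.

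**Theorem 3.5.** *Let $N$ be large, $d\ge N^3$ and $\sigma^4=1/(48\,d\log N)$. With probability $1-O(1/N)$:*

1. *For any contrasts and any $\eta>0$, GD+M has test error at most $N^{-N}$ in the coasting window.*
2. *If $\lambda_{i+1}\le\lambda_i/d$ for all $i$, every nonzero GD iterate, under every schedule, has test error at least $N^{-C}$, where $C$ is an absolute constant.*

## 4 Analysis of GD

When intensities are far apart, every GD iterate is essentially a combination of five examples.

**Lemma 4.1.** *Suppose that $p_i=1/N$, $\langle x_i,x_j\rangle\ge\kappa>0$, and $\theta_{i+1}\le\zeta\theta_i$ with $\zeta\le\kappa/2$. Every GD iterate can be written as $\sum_ia_ix_i$ with $a_i\ge0$, in such a way that some set $I$ of at most five indices satisfies*
$$\sum_{i\notin I}a_i\le\frac{37\zeta}{\kappa^2}\sum_ia_i.$$

*Proof.* Step $t$ adds
$$b_i=\frac{\eta_t\theta_i}{N\big(1+e^{\theta_i\langle w^{(t)},x_i\rangle}\big)}$$
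to $a_i$. Let $A_t$ be the sum of the coefficients at time $t$, so that $\kappa A_t\le\langle w^{(t)},x_i\rangle\le A_t$. Let $j_t$ be the number of indices with $\theta_iA_t>1$. Both $A_t$ and $j_t$ are nondecreasing.

**Step 1: one update uses two examples.** Write $j=j_t$. For $i<j$, put $Q=\theta_i/\theta_j\ge\zeta^{-(j-i)}\ge2/\kappa$. Since $\theta_jA_t>1$,
$$b_i\le2Qe^{-(\kappa Q-1)\theta_jA_t}\,b_j\le2Qe^{-\kappa Q/2}\,b_j\le\frac{16}{\kappa^2Q}\,b_j.$$
For $i>j+1$, the bound $\theta_{j+1}A_t\le1$ gives $b_i\le2\zeta^{i-j-1}b_{j+1}$. Summing both geometric series, the indices outside $\{j,j+1\}$ carry at most a fraction $36\zeta/\kappa^2$ of the update.

**Step 2: old updates are negligible.** Fix $T\ge1$ and let $j=j_{T-1}$. The steps $t<T$ with $j_t\ge j-1$ concentrate on $\{j-1,j,j+1\}$. If there are other steps, let $t'$ be the last of them. It concentrates on two further indices. All steps before $t'$ together contribute
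$$A_{t'}\le1/\theta_{j-1}\le\zeta/\theta_j\le\zeta A_T.\qquad∎$$

*Proof of Theorem 3.1.* Take orthonormal vectors $e_0,\dots,e_N$ and set
$$x_i=\sqrt{1/N}\,e_0+\sqrt{1-1/N}\,e_i,\qquad\theta_i=(37N^3)^{-i}.$$
By (2), $u^\star$ is proportional to $\sum_ix_i$, and $\langle u^\star,x_i\rangle^2=(2-1/N)/N$.

Apply Lemma 4.1 with $\kappa=1/N$ to an iterate $w$ with coefficient sum $A>0$. The coefficients outside $I$ sum to at most $A/N$. Hence $\|w\|^2\ge\sum_{i\in I}a_i^2\ge(2A/5)^2$. Since $\langle w,u^\star\rangle\le A\sqrt{2/N}$, the bound on the cosine follows.

For $i\notin I$ we have $\langle w,x_i\rangle\le2A/N$, so $\langle\hat w,x_i\rangle\le5/N$. Taking $u=u^\star$ in the definition of the ratio gives $\mathrm{PF}(w)\ge(1-5/N)\sqrt N/5\ge\sqrt N/10$. ∎

## 5 Analysis of GD+M

We first study the frictionless equation
$$\ddot w=-\nabla L(w),\qquad w(0)=w^{(0)},\quad\dot w(0)=0,\tag{3}$$
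and then return to the iterates. Equation (3) conserves $\|\dot w\|^2/2+L(w)$, so its solution exists for all times $s\ge0$.

**Step 1: the work of an example does not depend on its intensity.** Here (3) reads
$$\ddot w=\sum_iF_i(s)x_i,\qquad F_i=\frac{p_i\theta_i}{1+e^{\theta_i\langle w,x_i\rangle}}>0.$$
By acuteness, $\langle\dot w(s),x_i\rangle$ is nondecreasing and
$$\int_0^sF_i\le\langle\dot w(s),x_i\rangle\le\sqrt{2\log2}.\tag{4}$$
Thus each $F_i$ is integrable, and $\dot w$ tends to a vector $v$ with $\langle v,x_i\rangle>0$ for all $i$. Every margin diverges, so $\|v\|^2=2\log2$. Moreover, $F_i\langle\dot w,x_i\rangle$ is minus the time derivative of the $i$-th term of $L$. The total work of example $i$ is therefore
$$\int_0^\infty F_i(s)\langle\dot w(s),x_i\rangle\,ds=p_i\log2.\tag{5}$$

**Step 2: the works nearly determine the direction.** The next lemma is the core of the paper. It assumes nothing about the timing of the forces.

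**Lemma 5.1.** *Let the $x_i$ be acute and let $F_i:[0,\infty)\to[0,\infty)$ be integrable. Put*
$$v(s)=\sum_ix_i\int_0^sF_i,\qquad v=v(\infty),\qquad E_i=\int_0^\infty F_i(s)\langle v(s),x_i\rangle\,ds.$$
*Suppose that every $E_i>0$, and use the weights $p_i=E_i/\sum_jE_j$. Then $\mathrm{PF}(v)^2\le9/8$, and $\mathrm{PF}(v)^2\le13/12$ for nonnegative data. Moreover, $\hat v-z(v)/2$ is a nonnegative combination of the $x_i$.*

*Proof.* Multiplying all forces by one constant, we may assume $\|v\|=1$. Then $\sum_iE_i=1/2$. Give the pairs $\omega=(i,s)$ the measure $d\omega=F_i(s)\,ds$, and write
$$x_\omega=x_i,\qquad\rho(\omega)=\frac{\langle v(s),x_i\rangle}{\langle v,x_i\rangle}\in[0,1].$$
The denominator is positive because $E_i>0$. By the definitions,
$$v=\int x_\omega\,d\omega,\qquad z(v)=2\int\rho(\omega)x_\omega\,d\omega.$$
As $\rho\le1$, this proves the last claim.

Let $e=z(v)-v$. By (1), it remains to bound $\|e\|^2$. Define
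$$\pi(d\omega)=\langle v,x_\omega\rangle\,d\omega,\qquad f(\omega)=\frac{\langle e,x_\omega\rangle}{\langle v,x_\omega\rangle},\qquad b=\int f(\omega)x_\omega\,d\omega.$$
Then $\pi$ is a probability measure. Since $e=\int(2\rho-1)x_\omega\,d\omega$,
$$\|e\|^2=\mathbb E_\pi\big[f\,(2\rho-1)\big].\tag{6}$$
Also $\mathbb E_\pi f^2=\langle e,b\rangle$, so
$$D:=\mathbb E_\pi f^2-\|b\|^2=\frac{\|e\|^2}4-\Big\|b-\frac e2\Big\|^2\le\frac{\|e\|^2}4.\tag{7}$$
We bound (6) in terms of $D$ in two ways.

*Acute data.* Draw $(\omega,\omega')$ from the probability measure $\langle x_\omega,x_{\omega'}\rangle\,d\omega\,d\omega'$. It is symmetric and has marginals $\pi$. The two times $s,s'$ differ almost surely, and $\mathbb P(s'<s\mid\omega)=\rho(\omega)$. Furthermore, $\mathbb E[f(\omega)f(\omega')]=\|b\|^2$, so $\mathbb E(f(\omega)-f(\omega'))^2=2D$. By (6), symmetry and Cauchy–Schwarz,
$$\|e\|^2=\tfrac12\,\mathbb E\big[(f(\omega)-f(\omega'))\operatorname{sign}(s-s')\big]\le\sqrt{D/2}.$$
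Together with (7), this gives $\|e\|^2\le1/8$.

*Nonnegative data.* Discard the coordinates $k$ with $v_k=0$, on which all the $x_i$ vanish. Draw $(\omega,k)$ from the probability measure $v_kx_{\omega,k}\,d\omega$. Then $\omega$ has law $\pi$, and $k$ has probability $v_k^2$. Set $U=v_k(s)/v_k$.

Given $k$, the time $s$ has the continuous distribution function $v_k(\cdot)/v_k$. Hence $U$ is uniform on $[0,1]$ conditionally on $k$. We also have
$$\mathbb E[U\mid\omega]=\rho(\omega),\qquad\mathbb E[f\mid k]=b_k/v_k,\qquad\mathbb E\big(f-\mathbb E[f\mid k]\big)^2=D.$$
Given $k$, the variable $2U-1$ has mean $0$ and variance $1/3$. Therefore (6) yields
$$\|e\|^2=\mathbb E\big[(f-\mathbb E[f\mid k])(2U-1)\big]\le\sqrt{D/3}.$$
Together with (7), this gives $\|e\|^2\le1/12$. ∎

**Step 3: GD+M coasts along the limiting velocity.** We state this step in a form that also covers the network.

**Lemma 5.2.** *Let $L=\sum_ip_i\log(1+e^{-M_i})$, where the $M_i$ are homogeneous polynomials of degree $q\ge1$. Suppose that the solution of (3) satisfies $\dot w\to v$, with $M_i(v)>0$ for all $i$. Then for all $\eta,\varepsilon>0$, GD+M satisfies $\|w^{(t)}/\tau_t-v\|\le\varepsilon$ in the coasting window. This remains true, with the same $v$, after any sufficiently small change of the coefficients of the $M_i$.*

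*Proof.* Put $h=\sqrt{\eta(1-\gamma)}$ and $R=\sqrt{\eta/(1-\gamma)}$, so that $\tau_t=h\sum_{j<t}\gamma^j$. With $v^{(t)}=-\eta g^{(t)}/h$, the algorithm becomes
$$v^{(t+1)}=\gamma v^{(t)}-h\nabla L(w^{(t)}),\qquad w^{(t+1)}=w^{(t)}+hv^{(t+1)}.\tag{8}$$
Since $\gamma=1-h/R$, this is a semi-implicit Euler scheme for (3), with step $h$ and an added friction $1/R$. By the discrete Grönwall inequality, it converges to (3) on bounded time intervals as $\gamma\to1$ and the change of coefficients tends to zero.

Shrink $\varepsilon$ so that, for some $b>0$, the $M_i$ and their small perturbations are at least $2b$ on the ball of radius $\varepsilon$ around $v$. By homogeneity, there are constants $C_0,C_1$ such that, for all $\tau>0$,
$$\|w/\tau-v\|\le\varepsilon\ \Longrightarrow\ \|\nabla L(w)\|\le C_0\tau^{q-1}e^{-2b\tau^q}\le C_1e^{-b\tau}.\tag{9}$$
Choose $s_0$ so large that $w(s_0)/s_0$ and $\dot w(s_0)$ are within $\varepsilon/4$ of $v$, and
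$$C_1\int_{s_0-1}^\infty e^{-bs/2}\,ds\le\varepsilon/4.$$
Let $t_0=\lceil s_0/h\rceil$. As $\gamma\to1$, we have $\gamma^{t_0}\to1$ and $\tau_{t_0}\to s_0$. We may thus assume that $h\le1$, and that $w^{(t_0)}/\tau_{t_0}$ and $\gamma^{1-t_0}v^{(t_0)}$ are within $\varepsilon/2$ of $v$. Unrolling (8) gives
$$w^{(t)}=w^{(t_0)}+(\tau_t-\tau_{t_0})\gamma^{1-t_0}v^{(t_0)}-h\sum_{j=t_0}^{t-1}\tau_{t-j}\nabla L(w^{(j)}).$$

We now induct on $t\ge t_0$. Distinguishing $\gamma^j\ge1/2$ from $\gamma^j<1/2$ shows that $\tau_j\ge\min(hj,R)/2$. If the claim holds for $t_0\le j<t$, then (9) and $\tau_{t-j}\le\tau_t$ give
$$\Big\|\frac{w^{(t)}}{\tau_t}-v\Big\|\le\frac\varepsilon2+C_1h\sum_{j=t_0}^{t-1}e^{-b\tau_j}\le\frac{3\varepsilon}4+C_1te^{-bR/2}.$$
For large $R$, this is at most $\varepsilon$ for all $t\le e^{bR/4}$. ∎

*Proof of Theorem 3.2.* Take the vector $v$ from Step 1. Lemma 5.2 gives item 1. By (5), the weights in Lemma 5.1 are those of the dataset, which gives item 2. ∎

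## 6 Discussion

On acute data, historical feature amplification selects a nearly proportionally fair classifier. Rescaling individual examples can change the maximum-margin direction drastically. It cannot move the direction $v$ of GD+M by more than $19.5^\circ$ from the Nash direction.

The results have limits. We do not quantify how close to one $\gamma$ must be. The bias lasts exponentially long, but under the assumptions of Wang et al. (2022) the linear learner eventually approaches the maximum-margin direction. Our lower bounds for GD concern the linear learner and use widely separated intensities. Theorem 3.4 requires weak noise patches. Finally, the best bound on $\mathrm{PF}(v)^2$ for all acute data lies in $[13/12,\,9/8]$, and we have not determined it.

## A Proof of Theorem 3.3

### A.1 The constant 13/12 is optimal

**Step 1: separated intensities act one after another.** Fix strictly acute $x_i$, with inner products at least $\kappa>0$, and fix the weights. Set $\theta_i=\zeta^i$ and let $\zeta\to0$. We claim that $v\to V_N$, where $V_0=0$, $V_j=V_{j-1}+J_jx_j$, and $J_j>0$ is determined by
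$$\|V_j\|^2=2(p_1+\dots+p_j)\log2.$$

Write $w(s)=\sum_ia_i(s)x_i$ with $\ddot a_i=F_i$ and $a_i(0)=\dot a_i(0)=0$. The sum $A=\sum_ia_i$ increases from $0$ to $\infty$. Define $s_j$ by $A(s_j)=\zeta^{-j-1/2}$ for $0<j<N$, and put $s_0=0$, $s_N=\infty$.

At time $s_j$, the margin $\theta_i\langle w,x_i\rangle$ is at least $\kappa\zeta^{-1/2}$ if $i\le j$, and at most $\zeta^{1/2}$ if $i>j$. The work of example $i$ up to $s_j$ thus tends to $\mathbf 1_{i\le j}\,p_i\log2$. In particular, on $[s_{j-1},s_j]$ the work of each $i\ne j$ tends to zero.

By (4), an impulse $J=\int F_i$ over an interval does work at least $J^2/2$. Hence
$$\dot w(s_j)=\dot w(s_{j-1})+Jx_j+o(1)$$
for some $J\ge0$. Since $\|\dot w(s_j)\|^2/2$ is the total work up to $s_j$, the claim follows by induction on $j$.

Now let $b_1,\dots,b_N$ be any vectors with positive coordinates. Choose
$$x_j=\frac{b_j}{\|b_j\|},\qquad p_j\propto E_j:=\big\langle b_1+\dots+b_{j-1}+\tfrac12b_j,\ b_j\big\rangle.$$
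The $E_j$ are the increments of $\|b_1+\dots+b_j\|^2/2$. By the claim, $v$ converges in direction to $B=\sum_jb_j$.

**Step 2: an extremal sequence.** For $j=1,\dots,2n-1$, let $b_j\in\{0,1\}^n$ have coordinate $k$ equal to one exactly when $k\le j<k+n$. Then $B=(n,\dots,n)$. The mean of $k$ over the support of $b_j$ is $(j+1)/2$, so
$$\frac{E_j}{\langle B,b_j\rangle}=\frac{j-(j+1)/2+1/2}{n}=\frac j{2n}.$$
Since $\sum_jE_j=\|B\|^2/2$,
$$z(B)_k=\frac2{\|B\|}\sum_{j=k}^{k+n-1}\frac j{2n}=\frac{2k+n-1}{2n^{3/2}},\qquad\mathrm{PF}(B)^2=\frac{13}{12}-\frac1{12n^2}.$$

Add a small positive rational number to every coordinate of every $b_j$. This changes the ratio arbitrarily little and makes Step 1 applicable. The weights are rational, so repeating examples makes them uniform. Letting $n\to\infty$ proves item 1. ∎

### A.2 Acuteness is needed

Let $\langle x_1,x_2\rangle=-\chi$ and define
$$J_1^*=\sqrt{2p_1\log2},\qquad J_2^*=\chi J_1^*+\sqrt{(\chi J_1^*)^2+2p_2\log2},\qquad v^*=J_1^*x_1+J_2^*x_2.$$
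Then $\|v^*\|^2=2\log2$ and $\langle v^*,x_2\rangle>0$. The number $\delta=\langle v^*,x_1\rangle$ is continuous in $p_1$. It is negative at $p_1=0$ and equals $(1-2\chi^2)J_1^*>0$ at $p_1=1$. As $p_1$ decreases to the last zero of $\delta$, we have $\mathrm{PF}(v^*)\to\infty$.

Fix $p_1<1$ with $\delta>0$, and take $\theta_1=1$, $\theta_2=\zeta$. By Lemma 5.2, it suffices to show that (3) has a limiting velocity for small $\zeta$, and that it tends to $v^*$ as $\zeta\to0$. Write $J_i(s)=\int_0^sF_i$.

On bounded intervals, the solution converges to the one with $F_2=0$. For that solution, $J_1\to J_1^*\ge\delta$ and the first margin diverges. Given a small $\varepsilon$, we can therefore choose $s_0$ such that, for small $\zeta$,
$$|J_1(s_0)-J_1^*|\le\varepsilon,\qquad\frac2\delta e^{-\langle w(s_0),x_1\rangle}\le\varepsilon,\qquad\langle\dot w(s_0),x_1\rangle>\frac\delta2.$$
After $s_0$, as long as $\langle\dot w,x_1\rangle\ge\delta/2$, the impulse $J_1$ grows by at most $\varepsilon$. The energy bound $\|\dot w\|^2\le2\log2$ then forces $J_2\le J_2^*+O(\varepsilon)$. Hence $\langle\dot w,x_1\rangle\ge\delta-O(\varepsilon)$, and the condition holds forever.

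The force $F_2$ is now integrable and Lipschitz, so it tends to zero. Both margins diverge, and the limiting velocity has squared norm $2\log2$. This gives $J_2(\infty)=J_2^*+O(\varepsilon)$, as required. ∎

## B Proof of Theorem 3.4

We first study (3) with $\sigma=0$. Constants may depend on the data and on $g_1,\dots,g_m$. Let $\kappa=\min_{i,j}\langle x_i,x_j\rangle$. With $M_i=\theta_i^3\sum_r\langle w_r,x_i\rangle^3$ and $\ell_i=1/(1+e^{M_i})$, the equation is
$$\ddot w_r=\sum_iF_{ri}x_i,\qquad F_{ri}=3p_i\theta_i^3\ell_i\langle w_r,x_i\rangle^2\ge0.$$
Write $w_r=\sigma_0g_r+\sum_ia_{ri}x_i$, where $\ddot a_{ri}=F_{ri}$ with zero initial conditions. Put $A_r=\sum_ia_{ri}$ and $\Lambda=\max_i\ell_i$. We have
$$\kappa A_r-\sigma_0\|g_r\|\le\langle w_r,x_i\rangle\le A_r+\sigma_0\|g_r\|.$$
It follows that
$$\ddot A_r\le C\Lambda(A_r+\sigma_0)^2,\qquad\ddot A_r\ge c\Lambda A_r^2\quad\text{when }A_r\ge C\sigma_0.\tag{10}$$
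For small $\sigma_0$, conservation of energy gives $\kappa\dot A_r\le\|\dot w_r\|\le2$.

**Step 1: one neuron escapes first.** Substitute $w_r(s)=\sigma_0u_r(\sqrt{\sigma_0}\,s)$. As $\sigma_0\to0$, the equations converge locally uniformly to the decoupled system
$$u_r''=\frac32\sum_ip_i\theta_i^3\langle u_r,x_i\rangle^2x_i,\qquad u_r(0)=g_r,\quad u_r'(0)=0.$$
Its coefficient sum $\tilde A_r$ is convex, and $\tilde A_r''(0)>0$ almost surely. Once $\tilde A_r$ is large, $\tilde A_r''$ is at least a constant times $\tilde A_r^2$. Thus $\tilde A_r$ and $\tilde A_r'$ diverge at a finite time $T(g_r)$.

Scaling gives $T(\lambda g)=\lambda^{-1/2}T(g)$ for $\lambda>0$. Conditioning on the direction of $g_r$ shows that $T(g_r)$ has no atoms. By independence, there is almost surely a unique minimizer $r^\star$.

Fix $0<\delta\le c/C$ and a rescaled time just before $T(g_{r^\star})$. The other neurons and their velocities stay bounded up to $T(g_{r^\star})$. For small $\sigma_0$, the original system therefore reaches a time at which $A_{r^\star}\ge C\sigma_0$ and
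$$A_r+\sigma_0<\delta A_{r^\star},\qquad\dot A_r<\delta\dot A_{r^\star}\qquad(r\ne r^\star).\tag{11}$$

**Step 2: this neuron receives almost all the energy.** While the first inequality in (11) holds, (10) gives
$$\ddot A_r\le(C/c)\delta^2\ddot A_{r^\star}\le\delta\ddot A_{r^\star}.$$
Hence both inequalities in (11) hold forever, and each neuron $r\ne r^\star$ receives total impulse at most $2\delta/\kappa$.

The velocities converge to nonnegative combinations $v_r$ of the $x_i$, with $v_{r^\star}\ne0$. Thus $M_i(v_1,\dots,v_m)>0$, and all margins diverge. The total work of example $i$ equals its initial loss term, which is $p_i\log2+O(\sigma_0^3)$. Its work on the neurons $r\ne r^\star$ is $O(\delta)$. For small $\sigma_0$, its work on $r^\star$ is therefore
$$E_i=p_i\log2+O(\delta).$$

In particular, $\|v_{r^\star}\|^2=2\log2+O(\delta)$. Lemma 5.1 bounds $\mathrm{PF}(v_{r^\star})$ for the weights $E_i/\sum_jE_j=p_i+O(\delta)$. Since $\langle\hat v_{r^\star},x_i\rangle\ge\kappa$, returning to the weights $p_i$ changes the ratio by $O(\delta)$.

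Finally, fix $\delta$ small and then $\sigma_0$ small. The noise patches change the coefficients of the cubic forms $M_i$ by $O(\sigma^3)$. Lemma 5.2 and the continuity of $\mathrm{PF}$ complete the proof. ∎

## C Proof of Theorem 3.5

Put $S=\sigma^2d$ and $B=\sqrt{48\log N}$. Then $\sigma\sqrt S=1/B$, and $S=\sqrt d/B\ge N$ for large $N$. With probability $1-O(1/N)$,
$$S/2\le\|\xi_i\|^2\le2S,\qquad|\langle\xi_i,\xi_j\rangle|\le1/2\quad(i\ne j).\tag{12}$$
The norm bounds follow from chi-square concentration. Given $\xi_j$ with $\|\xi_j\|^2\le2S$, the inner product is a centered Gaussian with variance at most $2/B^2$. It exceeds $1/2$ in absolute value with probability at most $2N^{-3}$, and a union bound applies.

Assume (12). Then $\|w^*+\xi_i\|^2\in[S/2,3S]$, so $\langle x_i,x_j\rangle\ge\kappa:=1/(6S)$. Let $w_\perp$ be the component of $w$ orthogonal to $w^*$, and let $\Phi$ be the standard normal distribution function. The test error of $w$ is
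$$\Phi\Big(-\frac{\langle w,w^*\rangle}{\sigma\|w_\perp\|}\Big).$$

**GD+M.** Let $\bar\xi=\frac1N\sum_i\xi_i$. By (12), $\|w^*+\bar\xi\|^2\le3/2+2S/N<4S/N$. Every $x_i$ has a positive inner product with $w^*$. The last claim of Lemma 5.1 and Jensen's inequality thus give
$$\langle\hat v,w^*\rangle\ge\frac12\langle z(v),w^*\rangle=\frac1{2N}\sum_i\frac1{\langle\hat v,w^*+\xi_i\rangle}\ge\frac1{2\|w^*+\bar\xi\|}>\frac14\sqrt{\frac NS}.$$
By Theorem 3.2, the normalized iterates satisfy the final bound in the coasting window. Their test error is at most $\Phi(-B\sqrt N/4)\le e^{-B^2N/32}\le N^{-N}$.

**GD.** The intensities satisfy $\theta_{i+1}\le(3/d)\theta_i$. Lemma 4.1 applies with $\zeta=3/d$, and $37\zeta/\kappa^2=O(1/\log N)$. So for large $N$, one coefficient $a_i$ carries at least a tenth of the total.

Put $c_i=a_i/\|w^*+\xi_i\|$, so that $w=\sum_ic_i(w^*+\xi_i)$. Let $H=\sum_ic_i=\langle w,w^*\rangle$. Then $\max_ic_i\ge H/30$, and (12) gives
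$$\|w_\perp\|^2\ge\frac S2\sum_ic_i^2-\frac{H^2}2\ge\frac{SH^2}{3600}$$
for large $N$. The test error is therefore at least $\Phi(-60B)\ge N^{-C}$. ∎
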